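# A Short Proof of Spectral Recovery in Random Graphs with Skewed Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hopcroft and McSherry proved that a partition planted in a random graph with skewed degrees can be recovered from a normalized adjacency matrix. We give a short proof of their theorem. To estimate a node's expected column, we hold the node out, clip a low rank approximation of the remaining matrix, and select the column nearest to the one held out. The analysis consists of an averaging argument and one Chernoff bound. Its only nonelementary ingredient is the standard bound on the norm of a random matrix.

The proof also strengthens the theorem. It needs a smaller separation between the parts, it needs no balance assumption on the degrees, and its algorithm is deterministic.

## 1. Introduction

Spectral methods find latent structure in a graph by approximating its adjacency matrix with a matrix of low rank. When degrees vary widely, the approximation can be dominated by a few nodes. Dasgupta, Hopcroft and McSherry [5] showed that normalizing by the degrees cures this, and that a planted partition can then be recovered exactly.

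It is easy to show that the low rank approximation is accurate for most nodes. The difficulty is to classify all of them. In [5] this is done by splitting the columns at random, clustering the rows of each half greedily, and projecting each half onto a subspace built from the clusters of the other. One must then show that the greedy centers are good, bound the effect of misplaced rows, bound the projected noise, and amplify a constant probability of success.

In this paper we dispense with the preliminary clustering and with everything built on it. All we ask of the low rank approximation is one accurate column in each part, and we do not need to know which column that is.

### 1.1. The Selection Rule

We keep the normalization of [5], which replaces the adjacency matrix $\widehat M$ by

$$\widehat L=D_r^{-1/2}\,\widehat M\,D_c^{-1/2},$$

where $D_r$ and $D_c$ are diagonal matrices of degree parameters. Fix a node $u$, erase its column, and take a low rank approximation of what remains. After rescaling, we regard each column of the approximation as a *candidate* for the expected column of $u$. The candidates coming from the part of $u$ are accurate on average, so at least one of them is accurate. We select the candidate nearest to the observed column of $u$.

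A poor candidate can win only by correlating with the noise in that column, and the noise is independent of all the candidates. In a sparse graph independence is not quite enough, since a candidate with one very large coordinate could win on the strength of a single edge. We therefore clip each candidate to the range in which the true expectations lie. Clipping never makes a candidate less accurate, and it makes a Chernoff bound applicable.

### 1.2. Related Work

The argument of [5] extends that of McSherry [10] for uniform degrees, and several alternatives are known in the uniform case. Vu [13] gave a short analysis of projection onto singular vectors. It requires either a separation of order $\sqrt{\log n}$, which excludes edge densities much below $n^{-1/2}$, or a condition involving the least nonzero singular value of the expected matrix. Mao and Zhang [9] analyze this projection, without splitting the data, in the symmetric block model. Kumar and Kannan [8] refine a spectral clustering by Lloyd iterations.

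The closest algorithm to ours is that of Mitra [11], again for uniform degrees. He runs approximate $k$-means on a low rank approximation of half the data and assigns the other half to the nearest centers. His last step, like ours, uses independence and a bound on the coordinates of the centers. Before it he must analyze the clustering and the effect of its mistakes on the centers. His separation condition also has a larger logarithmic term than that of [5] when some part is small.

For general degrees, Chaudhuri, Chung and Tsiatas [4] regularize the Laplacian to handle nodes of low degree. Gao, Ma, Zhang and Zhou [6] obtain optimal error rates in assortative models. They hold out each node, cluster the others by weighted $k$-medians, classify the node by a vote, and align the resulting labelings. Aalipur and Qin [1] estimate every expected row before doing any clustering, as we do, but by neighborhood smoothing, and their guarantee needs degrees above $n^{3/4}$.

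Our individual tools are all known. Holding out one node at a time was proposed in [5, Section 3] as a way to remove the balance assumption, where the analysis of the greedy centers was left as the obstacle. Inequality (3) below is the low rank argument of [10], and the final spanning tree step is that of [5]. Clipping a spectral estimate appears in Chatterjee [3]. Lemma 8 is a version of the classical oracle inequality for selection on held-out data [12, 14]. What we add is the observation that selecting among all the clipped columns makes a preliminary clustering unnecessary, and that erasing a node is harmless however large its degree.

### 1.3. The Model

We use the extended planted partition model of [5]. Partitions $\psi_r$ and $\psi_c$ divide $m$ rows and $n$ columns into $k$ nonempty parts each, where $m\le n$ and $n\ge2$. The entry $G_{xu}\ge 0$ of the matrix $G$ depends only on $\psi_r(x)$ and $\psi_c(u)$. Each row $x$ and column $u$ has a weight, $d_x\ge1$ and $d_u\ge1$ respectively, and these weights form the diagonal matrices $D_r$ and $D_c$. We observe a $0/1$ matrix $\widehat M$ with

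$$\Pr[\widehat M_{xu}=1]=M_{xu}=d_xG_{xu}d_u\le1 .$$

An instance is *symmetric* if $G=G^T$, $D_r=D_c=D$ and $\psi_r=\psi_c=\psi$. In the *directed* case all entries of $\widehat M$ are independent. For symmetric instances we also allow the *undirected* case, in which $\widehat M$ is symmetric and its entries on and above the diagonal are independent.

**Notation:** We write $X_u$ for column $u$ of $X$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The total weight of the part containing $u$ is $s_u$. The least total weight of a part is $s_{\min}$, and the least weight of a row or column is $d_{\min}$. Logarithms are natural, $\sigma>0$, and $0<\delta<1$.

### 1.4. Statement of Results

**Theorem 1** *There is an absolute constant $c$ with the following property. Consider a symmetric instance in which the entries of $G$ are at most $\sigma^2$. Suppose that whenever $\psi(u)\ne\psi(v)$,*

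$$|D^{1/2}(G_u-G_v)|^2\ \ge\ c\,\sigma^2\left(\frac{kn}{s_{\min}}+\frac{\log(n/\delta)}{d_{\min}}\right).\tag{1}$$

*Then a deterministic polynomial time algorithm recovers $\psi$ from $\widehat M$, $D$, $k$ and $\sigma$ with probability at least $1-\delta-2n\exp(-\sigma^2nd_{\min}^2)$.*

This contains Theorem 1 of [5]. That theorem assumes $\sigma^2\gg(\log n)^6/n$, which makes our last error term $n^{-\omega(1)}$. It also assumes the separation

$$c\,\sigma^2k\log k\left(\frac{n}{s_{\min}}+\frac{\log(n/\delta)}{d_{\min}}\right),$$

which implies (1) for $k\ge2$ after adjusting the constant. The case $k=1$ is trivial. Two further requirements of [5] are not needed here: that $s_{\min}$ be known, and that a random bipartition be likely to leave more than a quarter of every part's weight on each side.

The two corollaries in [5] follow as well. The first concerns rectangular matrices.

**Corollary 2** *Consider any instance in which the entries of $G$ are at most $\sigma^2$. Suppose that $|D_r^{1/2}(G_u-G_v)|^2$, for columns in different parts, and $|D_c^{1/2}((G^T)_x-(G^T)_y)|^2$, for rows in different parts, are at least twice the right side of (1). Then $\psi_r$ and $\psi_c$ can be recovered in polynomial time from $\widehat M$, $D_r$, $D_c$, $k$ and $\sigma$ with probability at least $1-\delta-4n\exp(-\sigma^2nd_{\min}^2)$.*

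The second uses the expected degrees in place of the weights.

**Corollary 3** *In a symmetric instance, redefine $d_u=\sum_xM_{xu}$, assumed positive. Define $D$, $d_{\min}$ and $s_{\min}$ from these values, and let $d_{\rm avg}$ be their average. Suppose that $n\ge3$ and that whenever $\psi(u)\neq\psi(v)$,*

$$|M_u/d_u-M_v/d_v|_1\ \ge\ c\sqrt{k\,d_{\rm avg}}\left(\frac n{s_{\min}}+\frac{\log^6(n/\delta)}{d_{\min}}\right).$$

*Then $\psi$ can be recovered in polynomial time from $\widehat M$, $D$, $k$ and $s_{\min}$ with probability at least $1-\delta-n^{-\omega(1)}$.*

### 1.5. Paper Outline

Section 2 recalls two standard facts, gives the algorithm in Section 2.1, and analyzes it in Section 2.2. Section 3 comments on the scope and cost of the method.

## 2. Algorithm and Proof

Let $X^{(k)}$ be the matrix obtained by keeping the $k$ leading terms of a singular value decomposition of $X$, with ties broken by a fixed rule. It satisfies $\|X-X^{(k)}\|\le\|X-Z\|$ for every $Z$ of rank at most $k$ [7]. As in [5], we treat its computation as a polynomial time primitive.

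The original proof rests, through [10], on a bound for the norm of a random matrix with independent entries. We use the following form, due to Bandeira and van Handel [2, Corollary 3.12 and Remark 3.13].

**Theorem 4** *There is an absolute constant $c_0$ with the following property. Let $X$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, have mean zero, and are at most $b$ in absolute value. If $\sum_j\mathbb E X_{ij}^2\le\nu$ for every $i$, then for all $t\ge0$,*

$$\Pr\big[\|X\|\ge4\sqrt\nu+t\big]\le p\exp\big(-t^2/(c_0b^2)\big).$$

From here through the proof of Theorem 6, the entries of $G$ are at most $\sigma^2$. Of its dimensions we use only that both are at most $n$. Let

$$L=\mathbb E\widehat L=D_r^{1/2}GD_c^{1/2},$$

which has rank at most $k$.

**Corollary 5** *Let $c_1=4+\sqrt{c_0}$. With probability at least $1-2n\exp(-\sigma^2nd_{\min}^2)$,*

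$$\|\widehat L-L\|\le c_1\sigma\sqrt n.\tag{2}$$

**Proof:** The $(x,u)$ entry of $E=\widehat L-L$ has mean zero, absolute value at most $1/d_{\min}$, and variance at most $M_{xu}/(d_xd_u)\le\sigma^2$. Take $\nu=\sigma^2n$ and $t=\sigma\sqrt{c_0n}$ in Theorem 4. Apply it to $E$ in the undirected case, and otherwise to $\begin{pmatrix}0&E\\E^T&0\end{pmatrix}$, which has the same norm. □

### 2.1. Our Algorithm

The vectors we wish to estimate, and their observed counterparts, are

$$N_u=L_u/\sqrt{d_u}=D_r^{1/2}G_u,\qquad \widehat N_u=\widehat L_u/\sqrt{d_u}.$$

The vector $N_u$ depends only on the part of $u$, and the left side of (1) is $|N_u-N_v|^2$. Every $N_u$ lies in the known box

$$B=\{\,y:\ 0\le y_x\le\sigma^2\sqrt{d_x}\ \text{ for all rows } x\,\}.$$

Let $\operatorname{clip}(y)$ move each coordinate of $y$ to the nearest point of its interval. This does not increase the distance from $y$ to any point of $B$.

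> **Nearest Column**$(\widehat M,D_r,D_c,k,\sigma)$:
>
> 1. For each column $u$:
>
>    (a) Form $H$ from $\widehat L$ by setting column $u$ to zero, and in the undirected case row $u$ as well.
>
>    (b) For every column $v$, let $Y_v=\operatorname{clip}\big(H^{(k)}_v/\sqrt{d_v}\big)$.
>
>    (c) Let $F_u$ be a candidate $Y_v$ nearest to $\widehat N_u$.
>
> 2. Build a minimum spanning tree on the points $F_u$, delete its $k-1$ longest edges, and output the components.

Step 1 estimates every $N_u$ accurately, whether or not the parts are separated.

**Theorem 6** *There is an absolute constant $c_2$ such that, with probability at least $1-\delta-2n\exp(-\sigma^2nd_{\min}^2)$, every column $u$ satisfies*

$$|F_u-N_u|^2\le c_2\,\sigma^2\left(\frac{kn}{s_u}+\frac{\log(n/\delta)}{d_u}\right).$$

### 2.2. Analysis

Fix a column $u$, and let $H$ and $Y_v$ be as computed for $u$ in Step 1. Borrowing the terms of [5], we separate a *systematic error*, here the distance from $N_u$ to the best candidate, from a *random error*, the cost of selecting by $\widehat N_u$ rather than by $N_u$.

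#### 2.2.1. Systematic Error

The first lemma is deterministic. Its point of departure is that the entries of $L$ are small whatever the degrees, so that erasing a node costs no more than the noise already does.

**Lemma 7** *If (2) holds, then*

$$\min_v|Y_v-N_u|^2\le 8(c_1+2)^2\,\sigma^2kn/s_u .$$

**Proof:** Every entry of $L$ satisfies $L_{xv}^2=M_{xv}G_{xv}\le\sigma^2$. Let $L'$ be $L$ with the same entries set to zero as in $H$. There are at most $2n$ of them, so $\|L'-L\|\le\|L'-L\|_F\le2\sigma\sqrt n$. Setting a row or column to zero does not increase the spectral norm, so $\|H-L'\|\le\|\widehat L-L\|$. Hence

$$\|H-L\|\le(c_1+2)\sigma\sqrt n .$$

Since $L$ has rank at most $k$, we have $\|H^{(k)}-H\|\le\|H-L\|$, and $H^{(k)}-L$ has rank at most $2k$. Therefore

$$\|H^{(k)}-L\|_F^2\le2k\,\|H^{(k)}-L\|^2\le8k\,\|H-L\|^2.\tag{3}$$

Finally, $N_v=N_u\in B$ for every $v$ in the part of $u$. Summing over these $v$, and using that clipping does not increase the distance to $N_v$,

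$$s_u\min_v|Y_v-N_u|^2\ \le\sum_{v:\,\psi_c(v)=\psi_c(u)}d_v\,\big|H^{(k)}_v/\sqrt{d_v}-N_v\big|^2\ \le\ \|H^{(k)}-L\|_F^2 .$$

The three displays give the claim. □

#### 2.2.2. Random Error

The second lemma says that, among fixed points of $B$, the one nearest to $\widehat N_u$ is almost as good as the best.

**Lemma 8** *Fix at most $n$ vectors $Y_v\in B$, and let $F$ be one nearest to $\widehat N_u$. With probability at least $1-\delta/n$,*

$$|F-N_u|^2\le3\min_v|Y_v-N_u|^2+32\,\sigma^2\log(2n^2/\delta)/d_u .$$

**Proof:** Put $\xi=\widehat N_u-N_u$ and $\lambda=d_u/(4\sigma^2)$. For one of the vectors $w=Y_v-N_u$, write

$$\lambda\langle w,\xi\rangle=\sum_xa_x(\widehat M_{xu}-M_{xu}),\qquad a_x=\frac{w_x}{4\sigma^2\sqrt{d_x}} .$$

The terms are independent, and $|a_x|\le1/4$ because $Y_v$ and $N_u$ both lie in $B$. For a $0/1$ variable $Z$ of mean $p$ and for $|a|\le1$,

$$\mathbb E\,e^{a(Z-p)}=e^{-ap}\big(1+p(e^a-1)\big)\le e^{p(e^a-1-a)}\le e^{pa^2}.$$

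Since $M_{xu}\le\sigma^2d_xd_u$, it follows that

$$\mathbb E\,e^{\pm\lambda\langle w,\xi\rangle}\le\exp\Big(\sum_x\sigma^2d_xd_u\,a_x^2\Big)=\exp\big(\lambda|w|^2/4\big).$$

Let $t=\log(2n^2/\delta)/\lambda$. By Markov's inequality, the bound

$$|\langle w,\xi\rangle|\le|w|^2/4+t\tag{4}$$

fails with probability at most $2e^{-\lambda t}=\delta/n^2$. So with probability at least $1-\delta/n$ it holds for every $v$.

On that event, let $w=F-N_u$, and let $z$ be the shortest of the vectors $Y_v-N_u$. The choice of $F$ gives $|w-\xi|^2\le|z-\xi|^2$. Expanding and applying (4) twice,

$$|w|^2\le|z|^2+2\langle w,\xi\rangle-2\langle z,\xi\rangle\le\tfrac12|w|^2+\tfrac32|z|^2+4t .$$

Thus $|w|^2\le3|z|^2+8t$, as claimed. □

#### 2.2.3. Proofs of Theorems 6 and 1

**Proof of Theorem 6:** The candidates for $u$ are functions of $H$, which is independent of column $u$ of $\widehat M$. We may therefore condition on $H$ and apply Lemma 8. By a union bound, its conclusion holds for every $u$ with probability at least $1-\delta$. Intersect this event with the event (2) of Corollary 5. Lemma 7 and the inequality $2n^2/\delta\le(n/\delta)^3$ then give, for every $u$,

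$$|F_u-N_u|^2\le24(c_1+2)^2\,\frac{\sigma^2kn}{s_u}+96\,\frac{\sigma^2\log(n/\delta)}{d_u}.$$

Take $c_2=24(c_1+2)^2$, which exceeds $96$. □

**Proof of Theorem 1:** Take $c=17c_2$, and let $\Delta^2$ be the right side of (1). On the event of Theorem 6, $|F_u-N_u|<\Delta/4$ for every $u$. Hence $|F_u-F_v|$ is less than $\Delta/2$ within a part and greater than $\Delta/2$ between parts. A minimum spanning tree therefore spans each part with short edges and joins the parts with exactly $k-1$ long ones. Step 2 deletes the long ones and outputs $\psi$. □

#### 2.2.4. Proofs of the Corollaries

**Proof of Corollary 2:** The proof just given did not use symmetry. Apply it to $\widehat M$ and to $\widehat M^T$, each with $\delta/2$ in place of $\delta$, and note that $\log(2n/\delta)\le2\log(n/\delta)$. □

**Proof of Corollary 3:** We may assume $k\ge2$. Within each part the expected degrees are proportional to the original weights, so $G=D^{-1}MD^{-1}$ is again constant on blocks. From $\sum_xd_xG_{xu}=1$ we get $G_{xu}\le1/s_{\min}$, so we take $\sigma^2=1/s_{\min}$.

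Let $R$ be the quantity in parentheses in the hypothesis, and note that $R\ge\sigma^2n$. By Cauchy–Schwarz,

$$|D^{1/2}(G_u-G_v)|^2\ge\frac{\big(\sum_xd_x|G_{xu}-G_{xv}|\big)^2}{n\,d_{\rm avg}}=\frac{|M_u/d_u-M_v/d_v|_1^2}{n\,d_{\rm avg}}\ge\frac{c^2kR^2}{n}\ge c\,\sigma^2kR,$$

which implies (1).

The $\ell_1$ distance between two probability vectors is at most $2$, and $c\ge2$, so the hypothesis also forces $d_{\min}^2/d_{\rm avg}\ge\log^{12}n$. In particular $d_{\min}\ge1$, as the model requires. Since $s_{\min}\le n\,d_{\rm avg}$, we also have $\sigma^2nd_{\min}^2\ge\log^{12}n$. Theorem 1 now gives the result. □

## 3. Extensions

The proof of Theorem 6 never refers to the row partition. It uses only that the columns of $G$ agree within each of $k$ parts and have entries in $[0,\sigma^2]$. The column partition can therefore be recovered under the same separation when the rows have no block structure, as in the mixture models of [11].

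The simplicity has a price in running time. We compute one singular value decomposition for each node, whereas the algorithm of [5] computes two in each repetition. It would be interesting to know whether Step 1(a) can be omitted, so that one decomposition serves all the nodes.

Finally, the only factor of $k$ in (1) comes from passing to the Frobenius norm in (3). Vu's condition for uniform degrees [13] has no such factor in the corresponding term. We do not know whether an equally simple choice of candidates removes it here.
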